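# Nesting Meets and And: Depth, Size, and the Cost of Generalizing Temporal Events

Claude

*Autonomous unpublished manuscript*

## Abstract

The event language AMA of Fern, Givan, and Siskind consists of Ands of Meets of Ands. We ask what happens to least-general generalization (LGG) when this alternation continues, so that defined events can be parts of further definitions. The resulting hierarchy is strict, already over four propositions. Generalization is intractable at every positive level but tractable in the limit. For any fixed number of examples, the LGG in the unrestricted language can be computed in polynomial time. In contrast, for each fixed depth $d\ge1$, every concept between the depth-$d$ LGG and the AMA LGG of two examples of length $n$ is, in the worst case, coNP-hard to recognize and needs a definition of size $2^{n^{\Omega(1)}}$. We also determine how depth trades against size. The smallest depth-$d$ definition that covers two examples and is at least as specific as their AMA LGG has worst-case size $n^{\Theta((n/\log n)^{1/d})}$, up to a polynomial factor. Logarithmic depth is therefore necessary and sufficient to remove the exponential blow-up known for AMA.

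## 1. Introduction

Events have parts, and those parts are often events. Moving a block consists of picking it up and putting it down, and building a tower consists of several moves. A person who writes event definitions names the small events and reuses them.

Fern, Givan, and Siskind (2002), henceforth FGS, learn event definitions in a flat language. A *state* is a conjunction of propositions, an *MA timeline* is a sequence of states, and an *AMA formula* is a conjunction of timelines. Their learner returns the LGG of its positive examples, and they prove that this formula can be exponentially large even for two examples. They also suggest hierarchical learning as a direction, noting that their algorithm cannot take its own outputs as primitives.

We ask whether the cost of generalization is caused by this flatness. What happens if the sequence A, MA, AMA is continued through MAMA, AMAMA, and so on? Let the *depth* of a formula be the nesting depth of Meets, so that AMA has depth one. We obtain four answers.

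1. With no depth bound, a fixed number of examples has an LGG of polynomial size, provided that sub-events can be named and reused (Theorem 3).
2. A depth-$d$ learner that never generalizes further than the AMA learner needs definitions of size $n^{\Theta((n/\log n)^{1/d})}$, up to a polynomial factor (Theorems 4 and 6).
3. No change of representation makes a fixed depth tractable, unless P = NP. It is NP-hard to distinguish data that a single timeline separates from data that no depth-$d$ formula separates (Theorems 7 and 8).
4. Every added level defines new events, even over four propositions (Theorem 10).

Section 2 describes these results informally, and Section 3 defines the language. Sections 4–7 prove the results in the order above. Section 8 discusses related work, and Section 9 concludes.

## 2. Overview

### 2.1 What Nesting Can Express

Suppose that a held block touches two other blocks, in either order. Write $h$ for being held and $a,b$ for the two contacts. Two examples are

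$$\emptyset\,\{h,a\}\,\{h,b\}\,\emptyset\qquad\text{and}\qquad\emptyset\,\{h,b\}\,\{h,a\}\,\emptyset .$$

Their AMA LGG says that $h\wedge a$ holds at some time and that $h\wedge b$ holds at some time. It also covers $\emptyset\,\{h,a\}\,\emptyset\,\{h,b\}\,\emptyset$, where the block is released between the contacts. The depth-two formula

$$\mathbf{true};\big(h\wedge(\mathbf{true};a;\mathbf{true})\wedge(\mathbf{true};b;\mathbf{true})\big);\mathbf{true}$$

covers both examples and excludes this third sequence.

### 2.2 What Nesting Costs

The ways to align two examples are the monotone paths through a grid. The AMA LGG has a conjunct for each path. A nested definition can instead have one named sub-event for each rectangle, and there are only polynomially many rectangles.

This changes the concept as well as its representation. The formula $(\varphi\wedge\varphi');\psi$ requires one transition time that serves both $\varphi$ and $\varphi'$, whereas $(\varphi;\psi)\wedge(\varphi';\psi)$ permits two. Our lower bounds show that this added specificity is essential to the savings.

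## 3. Representing Events with Nested Formulas

Results share a single numbering. Lemmas are proved in Appendix A, and all other results are proved where they appear. Logarithms are to base two.

### 3.1 Syntax and Semantics

A *state* is a finite set of propositions, and $\mathbf{true}$ is the empty state. We identify a temporal model with its MA projection, a nonempty *word* $w=w_1\cdots w_n$ of states. A *factor* is a nonempty contiguous part of a word. Formulas are given by

$$\varphi::=\textit{state}\ \mid\ \varphi\wedge\cdots\wedge\varphi\ \mid\ \varphi;\cdots;\varphi .$$

We call a formula of the last kind a *sequence*, and its arguments its *parts*. The semantics is that of FGS.

- A state $s$ covers $w$ if $s\subseteq w_i$ for all $i$.
- A conjunction covers $w$ if each conjunct does.
- The sequence $\varphi;\psi$ covers $w$ if, for some $k$, $\varphi$ covers $w_1\cdots w_k$ and $\psi$ covers either $w_k\cdots w_n$ or, when $k<n$, $w_{k+1}\cdots w_n$. Longer sequences are evaluated by grouping to the right.

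We write $\varphi\le\psi$, and say that $\psi$ *subsumes* $\varphi$, if $\psi$ covers every word that $\varphi$ covers. Both operators are monotone with respect to $\le$.

A state has *depth* zero. The depth of a conjunction is the largest depth of a conjunct, and the depth of a sequence is one more than the largest depth of a part.

The *size* of a formula is the length of a list that defines each distinct subformula once, either as a state or as an operator applied to earlier entries. A state counts as one symbol. Dynamic programming over entries and factors decides in polynomial time whether a formula in this form covers a given word.

**Definition 1.** For a finite nonempty set $\Sigma$ of words, $\mathrm{LGG}_d(\Sigma)$ is a formula of depth at most $d$ that covers $\Sigma$ and is subsumed by every other such formula. Dropping the depth bound defines $\mathrm{LGG}_\infty(\Sigma)$.

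These formulas are unique up to equivalence, and $\mathrm{LGG}_1$ is the AMA LGG.

### 3.2 Placements

Each formula, written out in full, has a directed graph with two *terminals*, a source and a sink. A state is a single edge labelled by that state. A conjunction joins graphs in parallel, and a sequence joins them in series. The timeline read along a path from source to sink is a *branch*.

Regard the $k$th *cell* of $w$ as the real interval $(k-1,k)$. A map $g$ from vertices to $[0,n]$ is *valid* on an edge $(x,y)$ labelled $s$ if $g(x)<g(y)$ and $s\subseteq w_k$ for every cell $k$ that meets $(g(x),g(y))$. A *placement* is a map that is valid on all edges and sends the terminals to $0$ and $n$. A word is *padded* if its first and last states are empty.

**Lemma 1.**

1. *A formula covers $w$ if and only if it has a placement in $w$. Given a placement, each occurrence of a subformula covers the factor whose cells meet the open interval between its terminals.*
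2. *Repeating a state of a word does not change which formulas cover it.*
3. *A formula that covers a padded word covers every word containing it as a factor.*

In particular, a formula is subsumed by each of its branches.

### 3.3 Boxes and Chains

Fix $m$ examples, each of length at most $n$, where $n\ge2$. A *box* selects an interval of cells from each example. A *point* is a box that selects one cell from each. A formula covers a box if it covers all the selected factors. The *label* of a box is the intersection of all the selected states.

A *chain* for a box $B$ is a list of boxes $B_1,\dots,B_k$ with the following property in each example. The interval of $B_1$ begins where that of $B$ begins, the interval of $B_k$ ends where that of $B$ ends, and each interval after the first begins at the last cell of its predecessor or at the next cell. Thus $\varphi_1;\cdots;\varphi_k$ covers $B$ exactly when there is a chain for $B$ in which each $\varphi_i$ covers $B_i$.

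A chain is *reduced* if no two consecutive members are the same point. Along a reduced chain, the sum of all interval endpoints strictly increases, so it has at most $2mn$ members.

A *grid path* is a list of points in which each step increases a nonempty set of coordinates by one. Its timeline is the sequence of its labels. We use the following result of FGS (Theorem 13): the AMA LGG is the conjunction of the timelines of all grid paths from the first point to the last.

## 4. Least-General Generalization

We first check that every level supports specific-to-general learning.

**Proposition 2.** *$\mathrm{LGG}_d(\Sigma)$ exists for every finite $d$.*

**Proof:** Let $\Lambda_0(B)$ be the label of $B$, and put

$$\Lambda_{d+1}(B)=\bigwedge\ \Lambda_d(B_1);\cdots;\Lambda_d(B_k),$$

where the conjunction ranges over all reduced chains for $B$, including the chain with the single member $B$. Then $\Lambda_d(B)$ has depth at most $d$ and covers $B$. If $B$ is a point, $\Lambda_d(B)$ is its label.

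We show by induction on $d$ that every formula of depth at most $d$ covering $B$ subsumes $\Lambda_d(B)$. This is clear for states, and conjuncts can be treated separately. A sequence of depth at most $d+1$ covers $B$ by means of some chain, so by induction it subsumes $\Lambda_d(B_1);\cdots;\Lambda_d(B_k)$. Since $s;s$ is equivalent to $s$ for a state $s$, we may reduce the chain. The result is a conjunct of $\Lambda_{d+1}(B)$. Taking $B$ to be the full box proves the proposition. □

Without a depth bound, chains with two members suffice.

**Theorem 3.** *For each fixed $m$, the formula $\mathrm{LGG}_\infty(\Sigma)$ exists, has size $O(n^{3m})$, and is computable in polynomial time.*

**Proof:** Call a chain $B',B''$ for $B$ *proper* if neither member equals $B$. By recursion on the total length of a box, define

$$\Lambda(B)=\mathrm{label}(B)\wedge\bigwedge_{B',B''\text{ proper}}\Lambda(B');\Lambda(B'').$$

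This formula covers $B$. There are at most $n^{2m}$ boxes, each with at most $(2n)^m$ proper chains, which gives the size and time bounds.

We show by induction on $\varphi$ that $\Lambda(B)\le\varphi$ whenever $\varphi$ covers $B$. States and conjunctions are immediate, and we may assume that sequences have two parts. Let $\varphi';\varphi''$ cover $B$ by means of the chain $B',B''$. If the chain is proper, the induction hypothesis and the corresponding conjunct give the claim.

Suppose that $B'=B$. Then $B''$ is the last point of $B$. Every word $w$ covered by $\Lambda(B)$ ends in a state containing the label of $B''$. This is clear if $B$ is a point. Otherwise, deleting the last cell from each interval of $B$ that has at least two cells gives a proper chain ending in $B''$. By induction, $\varphi'$ covers $w$ and $\varphi''$ covers its last cell, so $\varphi';\varphi''$ covers $w$. The case $B''=B$ is symmetric. □

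## 5. Trading Depth for Size

**Definition 2.** A *refinement* for $\Sigma$ is a formula that covers $\Sigma$ and is subsumed by $\mathrm{LGG}_1(\Sigma)$.

A refinement retains every AMA property shared by the examples. In particular, it has no false positives when the target event is expressible in AMA. Throughout this section, let $d\ge1$ and

$$\beta=(n/\log n)^{1/d}.$$

### 5.1 Upper Bound

**Theorem 4.** *For each fixed $m$, there is a refinement of depth at most $d$ and size $n^{O(\beta)}$. The implied constant depends only on $m$.*

**Proof:** We may assume $d\le\lceil\log n\rceil$, since $1\le\beta\le2$ from that depth onward. Put $b=\lceil\beta\rceil$, $b_1=mb\lceil\log n\rceil$, and $b_j=b$ for $j\ge2$. Let $k_0=1$ and $k_j=b_1\cdots b_j$.

We define $\Theta_j(x,y)$ whenever a grid path with at most $k_j$ points leads from $x$ to $y$. Let $\Theta_0(x,x)$ be the label of $x$. For $j\ge1$, let $\Theta_j(x,y)$ be the conjunction of all defined expressions

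$$\Theta_{j-1}(x_1,y_1);\cdots;\Theta_{j-1}(x_t,y_t)$$

with $t\le b_j$, $x_1=x$, $y_t=y$, and each $x_{i+1}$ one grid step after $y_i$.

By induction, $\Theta_j(x,y)$ covers the box from $x$ to $y$. It is also subsumed by the timeline of every path from $x$ to $y$ with at most $k_j$ points, because such a path splits into at most $b_j$ pieces with at most $k_{j-1}$ points each. Every grid path has at most $mn\le k_d$ points, so $\Theta_d$ for the full box is a refinement.

There are at most $(d+1)n^{2m}$ formulas $\Theta_j(x,y)$. Each has at most $2^{mb_1}$ conjuncts when $j=1$, and at most $bn^{2mb}$ when $j\ge2$. Each conjunct has at most $b_1$ parts. The total is $n^{O(m^2b)}$, and $b\le2\beta$. □

### 5.2 Lower Bound

A refinement is constrained only through its meaning. To bound its size, we need a way to extract branches from subsumption.

**Lemma 5.** *Let $\varphi$ be a formula over a finite set $P$ of propositions, and let $\pi_1,\dots,\pi_K\in P$. If $\varphi\le\pi_1;\cdots;\pi_K$, then $\varphi$ has a branch $s_1;\cdots;s_k$ for which there are indices $t_1\le\cdots\le t_k$ with $\pi_{t_i}\in s_i$.*

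**Theorem 6.** *For every $n\ge2$, there are two words of length $n$ over four propositions such that, for every $d\ge1$, each refinement of depth at most $d$ has size at least $n^{\beta/44-4}$.*

**Proof:** Take $P=\{0,1\}^2$. Let $u_i$ contain the two propositions whose first component is $i\bmod2$, and let $v_j$ contain the two whose second component is $j\bmod2$. The point $(i,j)$ is then labelled by the single proposition $(i\bmod2,j\bmod2)$. Let $\varphi$ be a refinement for $\{u,v\}$ of depth at most $d$.

*Displacements.* Call a branch *solid* if none of its states is empty. Fix placements of $\varphi$ in $u$ and $v$, and an occurrence of a subformula $\psi$. This occurrence covers a box from some point $x$ to some point $y$, and so does each branch of $\psi$.

Adjacent states of $u$ are disjoint, as are those of $v$. Each state of a solid branch must therefore lie on a single point and equal its label. Consequently, every solid branch of $\psi$ starts with the label of $x$ and ends with the label of $y$. The numbers of changes in its two components form the vector $y-x$.

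If $\psi$ has a solid branch, its first state, last state, and vector of changes thus depend only on $\psi$. Write $\delta(\psi)$ for this vector, and put $\lambda(\psi)=\|\delta(\psi)\|_1+2$. At depth zero, $\lambda=2$.

For a sequence $\tau=\psi_1;\cdots;\psi_k$ with a solid branch, record the vector of changes accumulated at the first state of each part and at the last state of $\psi_k$. Call these vectors the *marks* of $\tau$. They depend only on $\tau$ and run from $0$ to $\delta(\tau)$. The $i$th gap between them has $1$-norm at most $\lambda(\psi_i)$.

*Staircases.* A *staircase* is a grid path from $(1,1)$ to $(n,n)$ that increases one coordinate at each step. Its timeline subsumes $\varphi$, so Lemma 5 gives a solid branch whose states label a nondecreasing list of points on the staircase.

Each component of this branch changes $n-1$ times. Each change forces the corresponding coordinate to increase, and that coordinate stays between $1$ and $n$. Hence it increases by exactly one at a change and not at all otherwise. It follows that the staircase passes through a translate of the marks of every sequence that this branch traverses.

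*A finely divided sequence.* Put $\gamma=\beta/e$. If $\gamma<4$, the asserted bound is below one, so assume $\gamma\ge4$. Define

$$\ell_0=2,\qquad \ell_j=\gamma^j(\log n)\prod_{i=1}^{j-1}\frac di\quad(1\le j\le d).$$

Since $d^d/d!\le e^d$, we have $\ell_d\le n$. Since $\gamma\ge\sqrt\beta$, we have $\gamma^d\log n\ge\sqrt n$, and therefore

$$\ell_j\ge n^{j/(2d)}\qquad(1\le j\le d).\tag{1}$$

Call a sequence $\tau$ with a solid branch *fine* if, for some $j\ge1$, we have $\lambda(\tau)\ge\ell_j$ while every part has $\lambda\le\ell_{j-1}$.

Every solid branch of $\varphi$ traverses a fine sequence. To see this, start with $j=d$ and $\lambda(\varphi)=2n\ge\ell_d$, and follow the branch through conjunctions to a sequence. If that sequence is not fine, some part has depth at most $j-1$ and $\lambda>\ell_{j-1}$. Continue in that part with $j-1$. The process cannot reach depth zero, where $\lambda=\ell_0$.

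*Counting.* Take a random walk of $2n-2$ steps from $(1,1)$, increasing a uniformly chosen coordinate at each step. Fix a fine sequence $\tau$, with index $j$, and a starting time. We bound the probability that, from that time, the walk realizes all the marks of $\tau$ as displacements.

If $j=1$, there are at least $(\ell_1-2)/2\ge\ell_1/4$ nonzero gaps. They concern disjoint sets of steps, and each is realized with probability at most $1/2$. The probability is at most $n^{-\gamma/4}$.

If $j\ge2$, put $\rho=\ell_j/\ell_{j-1}=\gamma d/(j-1)\ge4$. Group consecutive gaps greedily into stretches whose lengths lie in $[\ell_{j-1},2\ell_{j-1})$, leaving a remainder shorter than $\ell_{j-1}$. The total length is at least $\ell_j-2\ge(\rho-1)\ell_{j-1}$, so there are at least $(\rho-2)/2\ge\rho/4$ stretches. A prescribed displacement over $k$ steps has probability at most $k^{-1/2}$. By (1), the probability is at most

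$$\ell_{j-1}^{-\rho/8}\le n^{-\gamma/16}.$$

The walk is a staircase with probability at least $1/(2n)$, and every staircase realizes the marks of some fine sequence from one of at most $2n$ starting times. If $\varphi$ has $S$ distinct sequences, then $2nS\,n^{-\gamma/16}\ge1/(2n)$. As $16e<44$, this gives $S\ge n^{\beta/44-4}$. □

Since $\beta$ is bounded exactly when $d=\Omega(\log n)$, logarithmic depth is necessary and sufficient for refinements of polynomial size.

## 6. The Cost of Bounded Depth

Theorem 6 concerns formulas written with depth $d$. It leaves open whether the concept $\mathrm{LGG}_d$, or some concept between it and $\mathrm{LGG}_1$, could be handled efficiently in another form. We now rule this out.

**Theorem 7.** *Fix $d\ge0$. From a CNF formula $F$ with $r\ge1$ variables and at most three literals per clause, one can construct padded words $u,v,w$ in polynomial time such that $u$ and $v$ depend only on $r$ and $d$, and:*

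1. *If $F$ is satisfiable, some MA timeline covers $u$ and $v$ but not $w$.*
2. *If $F$ is unsatisfiable, every formula of depth at most $d$ that covers $u$ and $v$ also covers $w$.*

**Proof:** We use induction on $d$. For $d=0$, take $u=v=\emptyset\,\{q\}\,\emptyset$ and let $w$ be a single empty state. The timeline $\mathbf{true};q;\mathbf{true}$ gives part 1. A depth-zero formula covering $u$ has only empty states, which gives part 2.

To pass from $d$ to $d+1$, take a copy $u^\alpha,v^\alpha,w^\alpha$ of the previous triple for each of the $2r$ literals $\alpha$. Different copies use disjoint sets of propositions. Add a new proposition $p$ and new *markers* $o_\alpha,c_\alpha$. Write $p+z$ for the result of adding $p$ to every state of $z$. Put

$$U_\alpha=\{o_\alpha\}\,u^\alpha\,\{c_\alpha\},\qquad V_\alpha=\{o_\alpha\}\,v^\alpha\,\{c_\alpha\},$$

and

$$u=\emptyset\;(p+U_{x_1}U_{\neg x_1}\cdots U_{x_r}U_{\neg x_r})\;\emptyset,$$

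$$v=\emptyset\;(p+V_{\neg x_1}V_{x_1}\cdots V_{\neg x_r}V_{x_r})\;\emptyset .$$

Let $w$ be the concatenation of the following *variants* of $u$.

- **Clause variants.** For each clause, and each choice of one marker for every literal in it, delete the chosen markers from $u$.
- **Variable variants.** For each variable $x$, replace $p+u^x$ and $p+u^{\neg x}$ by $p+w^x$ and $p+w^{\neg x}$.

There are at most $8|F|+r$ variants, where $|F|$ is the number of clauses. For fixed $d$, the construction therefore takes polynomial time.

*Part 1.* Let $\alpha_i\in\{x_i,\neg x_i\}$ be the true literals of a satisfying assignment. Let $\Phi_i$ be the timeline supplied by induction for the copy indexed by $\alpha_i$, and put

$$\Gamma_i=\mathbf{true};o_{\alpha_i};\Phi_i;c_{\alpha_i};\mathbf{true},\qquad
\Phi=\mathbf{true};\big(p+(\Gamma_1;\cdots;\Gamma_r)\big);\mathbf{true}.$$

Read as a single timeline, $\Phi$ covers $u$ and $v$. In any placement in $w$, its states containing $p$ must all lie in one variant. This cannot be a clause variant, since each lacks a marker of some true literal.

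In the variant for $x_i$, the two markers force $\Phi_i$ to cover the replacement of $u^{\alpha_i}$, possibly together with the adjacent marker cells. Erase the propositions outside that copy. Lemma 1(2) then shows that $\Phi_i$ covers $w^{\alpha_i}$, a contradiction.

*Part 2.* Conjuncts can be treated separately, and a state covering $u$ is empty. So consider a sequence $\tau=\psi_1;\cdots;\psi_k$ whose parts have depth at most $d$, with fixed placements in $u$ and $v$. By Lemma 1(3), it suffices to show that $\tau$ covers one variant.

Suppose first that every variable has a literal with a marker absent from $\tau$. Choose one such literal per variable and make it false. Since $F$ is unsatisfiable, some clause consists of chosen literals. One of its variants deletes only markers absent from $\tau$, and $\tau$ covers that variant.

Otherwise, all four markers of some variable $x$ occur in $\tau$. If a marker of the literal $x$ occurs in $\psi_i$ and a marker of $\neg x$ occurs in $\psi_j$, the placement in $u$ gives $i\le j$, while the placement in $v$ gives $j\le i$. Thus all four markers occur in a single part $\psi_i$.

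Fix $\alpha\in\{x,\neg x\}$. The interval of $\psi_i$ extends beyond both ends of $u^\alpha$ in $u$, and beyond both ends of $v^\alpha$ in $v$. Erase from $\psi_i$ all propositions outside the copy indexed by $\alpha$. By Lemma 1, the resulting formula covers $u^\alpha$ and $v^\alpha$. By induction, it has a placement $g_\alpha$ in $w^\alpha$.

We now turn the placement of $\tau$ in $u$ into a placement in the variant for $x$. Every vertex strictly inside $u^\alpha$ is a nonterminal vertex of $\psi_i$. Move it to the position inside $w^\alpha$ given by $g_\alpha$. All other vertices keep their positions relative to the unchanged cells. Every edge still points forward, and its label remains satisfied:

- An edge meeting neither replaced factor is unaffected.
- An edge with both ends strictly inside the same $u^\alpha$ is handled by $g_\alpha$, since $p$ holds throughout the replacement.
- Any other edge meets the first or last cell of a replaced factor, so its label is contained in $\{p\}$. If its label is $\{p\}$, it lay within the run of cells containing $p$, and it still does.

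Thus $\tau$ covers the variant. □

The next theorem uses the monotone circuit bound of Razborov (1985), as strengthened by Alon and Boppana (1987), in the following form. There is an $\eta>0$ such that, for large $t$ and $k=\lfloor t^{1/4}\rfloor$, every monotone circuit on $t$-vertex graphs that accepts all $k$-cliques and rejects all $(k-1)$-colourable graphs has size at least $2^{t^\eta}$.

**Theorem 8.** *Fix $d\ge1$. For each pair of words $u,v$, let $H(u,v)$ be any set that contains all words covered by $\mathrm{LGG}_d(u,v)$ and only words covered by $\mathrm{LGG}_1(u,v)$.*

1. *Deciding whether $w\in H(u,v)$, given $u,v,w$, is coNP-hard. Deciding whether $\mathrm{LGG}_d(u,v)$ covers $w$ is coNP-complete.*
2. *There is an $\varepsilon>0$ such that, for infinitely many $n$ and suitable $u,v$ of length $n$, every formula defining $H(u,v)$ has size at least $2^{n^\varepsilon}$, whatever its depth.*

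**Proof:** For the words of Theorem 7, we have $w\in H(u,v)$ exactly when $F$ is unsatisfiable. This proves hardness.

For membership in coNP, we certify that $\Lambda_d(B)$ fails on a word. Guess a reduced chain $B_1,\dots,B_k$ and a set of pairs $(i,z)$, where $z$ is a factor on which $\Lambda_{d-1}(B_i)$ fails. Certify each pair recursively, checking labels directly at depth zero. Then verify by dynamic programming that every division of the word into $k$ meeting factors uses one of these pairs. The recursion has polynomial branching and fixed depth.

For part 2, express $(k-1)$-colourability of a $t$-vertex graph $G$ by a CNF formula $F_G$. A fixed set of clauses, shortened to three literals with auxiliary variables, gives each vertex a colour. Each edge contributes clauses forbidding a common colour at its ends. The words $u,v$ do not depend on $G$ and have length $n=t^{O(1)}$.

Construct $w$ for the complete graph. At every level of the construction, replace each clause variant belonging to an edge absent from $G$ by equally many empty states, before the enclosing levels add their propositions. Since variants are padded, the result differs from the word for $F_G$ only by repeated states. Its length does not depend on $G$, and the truth value of each proposition in each cell is a constant or an edge variable.

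Evaluating a formula of size $S$ on this word by dynamic programming gives a monotone circuit of size $S\,t^{O(1)}$. If the formula defines $H(u,v)$, the circuit accepts exactly the graphs that are not $(k-1)$-colourable. Hence $S\ge2^{t^\eta}/t^{O(1)}$. □

Any refinement equivalent to a formula of depth $d$ defines a set $H(u,v)$ of the above kind. In the worst case, therefore, polynomial-size refinements must express concepts beyond every fixed level.

## 7. Strictness of the Hierarchy

The construction in Section 6 introduces new propositions at each level. An event recognizer, however, typically has a fixed vocabulary. We now show that four propositions $a,b,o,c$ already require unbounded depth. Two of them serve as a clock, and the other two mark the ends of nested windows.

### 7.1 Three Words

Fix $d\ge0$, and put $h=11^d$, $R=4h+6$, and $L=(2h+1)R$. For $1\le i\le h$, let $x_i=iR$ and $y_i=L-iR$. We call $i$ a *window*.

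The words $u,v,w$ have length $L$. In each, $a$ holds exactly at the odd cells and $b$ exactly at the even cells. The other propositions hold at the following cells, for $1\le i\le h$.

| Word | Cells containing $o$ | Cells containing $c$ |
|---|---|---|
| $u$ | $x_i$ | $y_i$ |
| $v$ | $x_i+4i$ | $y_i+4i$ |
| $w$ | $x_i,\ x_i+2,\ x_i+6$ | $y_i,\ y_i+4,\ y_i+6$, omitting $y_h$ |

Suppose that a formula has placements $g$ in $u$ and $g'$ in $v$. Define maps on its vertices by

$$A_i=\operatorname{median}\big(g,\ g'-(4i-2),\ g+6\big),$$

$$C_i=\operatorname{median}\big(g,\ g'-(4i-4),\ g+6\big).$$

An edge *opens* window $i$ if its label contains $o$ and $g$ places it on cell $x_i$. It *closes* window $i$ if its label contains $c$ and $g$ places it on cell $y_i$. Each of the maps is almost a placement in $w$.

**Lemma 9.** *The maps $A_i$ and $C_i$ send the source to $0$ and the sink to $L$. In $w$, the map $A_i$ is valid on every edge that does not close window $i$, and $C_i$ is valid on every edge that does not open window $i$.*

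### 7.2 Separation

**Theorem 10.** *For every $d\ge0$, some formula of depth $d+1$ over four propositions is not equivalent to any formula of depth at most $d$.*

**Proof:** We first show that some formula covers $u$ and $v$ but not $w$, and then that no formula of depth at most $d$ does so.

*A separating formula.* For odd $k$, let $T_k$ be the timeline $b;a;b;\cdots;b$ with $k$ states. In each of the three words, it covers exactly the factors of length $k$ that begin at an even cell. Put $\theta_{h+1}=\mathbf{true}$,

$$\theta_i=T_{y_i-x_i+1}\wedge(o;\mathbf{true};c)\wedge(\mathbf{true};\theta_{i+1};\mathbf{true};T_{R-3}),$$

and $\theta=\mathbf{true};\theta_1;\mathbf{true};T_{R-3}$. By downward induction, $\theta_i$ covers cells $x_i$ through $y_i$ of $u$, and cells $x_i+4i$ through $y_i+4i$ of $v$. Hence $\theta$ covers both words.

Suppose that $\theta$ has a placement in $w$, and let $f_i$ be the last cell of the factor assigned to $\theta_i$. The first two conjuncts of $\theta_i$ require an $o$-cell congruent to the $c$-cell $f_i$ modulo $R$. Thus $f_i\bmod R\in\{0,6\}$. With $f_0=L$, the copies of $T_{R-3}$ give $f_i\le f_{i-1}-R+4$. Together these facts imply $f_i\le y_i$ by induction. But $w$ has no $c$ at or before cell $y_h$, a contradiction.

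*No shallow formula separates.* Let $\varphi$ have depth at most $d$ and placements $g,g'$ in $u,v$. For a vertex $z$, put $\sigma=g'(z)-g(z)$. If $\sigma\le4i-4$, then $A_i(z)=C_i(z)=g(z)$. If $\sigma\ge4i+4$, both equal $g(z)+6$. In either case, call window $i$ *settled* at $z$. At most two windows are unsettled at any vertex.

We prove the following claim by structural induction. Let $\psi$ be an occurrence of a subformula of depth at most $j$. Let $J$ be a set of at least $11^j$ windows such that all the maps $A_i,C_i$ with $i\in J$ agree at each terminal of $\psi$. Then these terminal values extend to a map that is valid in $w$ on all edges of $\psi$.

If $\psi$ is a state, choose $i\in J$. Its edge cannot both open and close window $i$, so one of $A_i,C_i$ works. Conjuncts share only their terminals and can be treated separately.

Now let $\psi$ be a sequence. Let $i_1<i_2<i_3$ be the three smallest members of $J$, and let $Z$ be the real interval $[x_{i_3},\,y_{i_3}-1]$.

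Suppose that some terminal $z$ of a part satisfies $g(z)\in Z$. One window $i\in\{i_1,i_2,i_3\}$ is settled at $z$. No edge of $\psi$ before $z$ closes this window, and no edge after $z$ opens it. Use $A_i$ before $z$ and $C_i$ after $z$. The maps agree at $z$, and Lemma 9 gives validity.

Otherwise, at most one part has an interval under $g$ that meets $Z$. Call it $\psi'$, choosing any part if there is none. Every edge of $\psi$ that opens or closes a window $i>i_3$ lies within $Z$, and hence belongs to $\psi'$.

Remove from $J$ the windows $i_1,i_2,i_3$ and the at most four windows unsettled at a terminal of $\psi'$. The remaining windows fall into at most four classes according to the values of their maps at these two terminals. Some class $J'$ has at least

$$(11^j-7)/4\ge11^{j-1}$$

members. Apply the induction hypothesis to $\psi'$ and $J'$, and use one map $A_i$ with $i\in J'$ on all other parts. This proves the claim. Applied to $\varphi$ and all $h$ windows, it shows that $\varphi$ covers $w$.

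*Consecutive levels.* Suppose that every formula of depth $d+1$ over these propositions were equivalent to one of depth at most $d$. The latter uses no further propositions, because it covers the one-cell word $\{a,b,o,c\}$. Repeatedly replacing subformulas of depth $d+1$ would then reduce $\theta$ to depth at most $d$, which we have shown to be impossible. □

## 8. Related Work

We consider work on learning from examples first, and then the sources of our proof techniques.

### 8.1 Learning from Examples

**Temporal events.** FGS prove that the AMA LGG exists and can be exponentially large (their Theorems 12, 13, and 17). Their lower bound uses $n^2$ propositions and concerns the exact LGG at depth one. Theorem 6 uses four propositions and applies to every refinement at every depth. Theorem 8 shows that even arbitrary nesting and reuse cannot always express the exact AMA LGG concisely. Our proof of Lemma 5 adapts the complemented timeline in their Lemma 16.

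**Temporal queries.** The closest precedent for a richer temporal language being easier is due to Fortin et al. (2023). With boundedly many examples, they show that separability is NP-complete for path queries built from Until, but polynomial for a branching class of such queries. Theorem 7 goes beyond a comparison of two classes: it gives a hardness gap between single timelines and every fixed depth. Jung et al. (2024) and Ryzhikov, Wolter, and Zakharyaschev (2026) study most specific and most general fitting queries built from Next and Eventually. Those languages describe time points and have no counterpart of nested Meets.

**Products.** Constructing an LGG from a product of the examples is a classical idea (Plotkin, 1971; Baader, Küsters, & Molitor, 1999). Section 4 applies it to intervals.

### 8.2 Depth and Expressive Power

**Size and depth.** Theorem 4 uses the familiar recursive subdivision of paths, as in Savitch (1970). The descent to a finely divided sequence and the binomial estimate in Theorem 6 follow Hrubeš and Yehudayoff (2011). They prove a $2^{\Omega(k^{1/d})}$ lower bound for homogeneous multilinear formulas of product-depth $d$ computing elementary symmetric polynomials of degree $k$. Cseresnyes and Seiwert (2020) transfer related bounds to regular expressions. Our additions are the passage from subsumption to branches and the uneven thresholds $\ell_j$, which make the exponents match throughout the range of depths.

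**Hierarchies.** Brzozowski and Knast (1978) prove that alternating concatenation with Boolean operations gives a strict hierarchy. This does not imply Theorem 10. Every event considered here has an existential–universal first-order definition, obtained by guessing the cuts and checking all cells, so our entire hierarchy lies within one level of theirs. Combining solutions by a median, as in Section 7, is a standard idea in constraint satisfaction (Jeavons, Cohen, & Cooper, 1998).

## 9. Conclusion

AMA is the first temporal level of a strict hierarchy. For a fixed number of examples, the exponential cost of its LGG comes from bounding the depth. Raising the bound reduces the size of refinements at a rate that we have determined, and removing the bound makes exact generalization polynomial. Table 1 collects the results.

| Depth | Worst-case size of the smallest refinement | Deciding whether the LGG covers a word |
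|---|---|---|
| $1$ (AMA) | $2^{\Theta(n)}$ | coNP-complete |
| Fixed $d\ge1$ | $n^{\Theta((n/\log n)^{1/d})}$ | coNP-complete |
| $\lceil\log n\rceil$ | Polynomial | Not determined here |
| Unbounded | Polynomial | In P |

Table 1: Results for two examples of length $n$. The size bounds hold over four propositions. The hardness proofs use a growing vocabulary.

The exponents in our polynomial bounds grow with the number of examples, and we have not determined the best dependence on that number. We also leave open whether two or three propositions suffice for strictness. Finally, FGS observed errors caused by overly specific definitions, so the effect of nesting on recognition accuracy needs separate empirical study.

## Appendix A. Omitted Proofs

**Proof of Lemma 1:** For reals $0\le x<y\le n$, let $w\langle x,y\rangle$ be the factor whose cells meet $(x,y)$. We show by induction that $\varphi$ covers $w\langle x,y\rangle$ exactly when its graph has a valid map with terminals at $x$ and $y$.

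States and conjunctions are immediate. For $\varphi;\psi$, consider the position $z\in(x,y)$ of the shared vertex. If $z$ lies inside cell $k$, the two factors share that cell. If $z$ is the integer $k$, the first ends at cell $k$ and the second begins at cell $k+1$. Every cut allowed by the semantics arises from some such $z$. This proves part 1.

For part 2, compose a placement with an increasing bijection that stretches one cell into two, or with its inverse.

For part 3, every edge leaving the source meets the first cell of the padded word, so its label is empty. The same holds for edges entering the sink. We may therefore move the terminals outward to the ends of the longer word. □

**Proof of Lemma 5:** Consider the word

$$W=P\ (P\setminus\{\pi_1\})\ P\ (P\setminus\{\pi_2\})\ \cdots\ (P\setminus\{\pi_K\})\ P .$$

The timeline $\pi_1;\cdots;\pi_K$ does not cover $W$. Indeed, by induction on $t$, its $t$th edge must end no later than the start of the $t$th deficient cell. Hence $\varphi$ does not cover $W$.

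Number the copies of $P$ from $0$ to $K$, and let $W[x,y]$ be the factor from copy $x$ through copy $y$. We show that any formula over $P$ failing on $W[x,y]$ has a branch as required, with all indices in $\{x+1,\dots,y\}$.

A state fails only if it contains some $\pi_t$ in this range. If a conjunction fails, use a failing conjunct. Suppose that $\psi;\psi'$ fails. Every formula over $P$ covers $W[x,x]$, so there is a largest $z\in[x,y]$ such that $\psi$ covers $W[x,z]$. Then $\psi'$ fails on $W[z,y]$. In particular $z<y$, and $\psi$ fails on $W[x,z+1]$.

By induction, $\psi$ has a suitable branch with indices at most $z+1$, and $\psi'$ has one with indices at least $z+1$. Their concatenation is the required branch. □

**Proof of Lemma 9:** Both maps have the form

$$M_t=\operatorname{median}(g,\ g'-t,\ g+6)$$

for an even $t$ with $0\le t\le4h-2$. Such a map sends the terminals to $0$ and $L$. It strictly increases along each edge, since all three arguments do. In particular, it is valid on edges with empty labels.

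Adjacent cells share no proposition in $u$ or in $v$. An edge with a nonempty label therefore lies on a single cell $k$ of $u$ and a single cell $k'$ of $v$, and $k\equiv k'\pmod2$. The map $M_t$ places it on cell $k+s$ of $w$, where

$$s=\operatorname{median}(0,\ k'-k-t,\ 6)\in\{0,2,4,6\}.$$

Since $s$ is even, any $a$ or $b$ in the label is satisfied.

Suppose that the label contains $o$. Then $k=x_i$ and $k'=x_j+4j$ for some $i,j$, and $w$ contains $o$ at $k+s$ unless $s=4$. If $j\ne i$, the choice of $R$ gives $s\in\{0,6\}$. If $j=i$, then $s=4$ only when $t=4i-4$. Thus the only possible failure is that of $C_i$ on an edge opening window $i$.

Suppose that the label contains $c$. Then $k=y_i$ and $k'=y_j+4j$. If $j<i$, then $s=6$. If $j>i$, then $s=0$ and $i<h$. In both cases, $w$ contains $c$ at $k+s$. If $j=i$, then $s=0$ requires $t\ge4i$, and hence $i<h$, while $s=2$ requires $t=4i-2$. Thus the only possible failure is that of $A_i$ on an edge closing window $i$. □
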